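# The Price of Debiasing Estimate-Then-Optimize: Minimax Rates over Parametric Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Under local misspecification, estimate-then-optimize (ETO) has less variance and more bias than sample average approximation (SAA) and integrated estimation-optimization (IEO). The bias depends on the model, so one may hope to remove it by designing the model for the decision problem. We determine how far this can go. The data distribution lies within distance $\delta$ of a nominal distribution, and ETO may use any identifiable $k$-parameter family containing the nominal one. For the multi-product newsvendor with correlated stockouts, the smallest worst-case regret due to bias is of exact order $\delta^4/k^2$. For smooth costs with $d\ge2$ decision variables, under nondegeneracy conditions, it is $\delta^{2(d!\,k)^{1/d}+O(1)}$. At misspecification $\delta=n^{-\alpha}$, reaching the $1/n$ regret of SAA therefore takes of order $n^{1/2-2\alpha}$ parameters in the first case when $\alpha<1/4$, and about $(2\alpha)^{-d}/d!$ in the second. IEO needs only $d$. We also classify the analytic costs with rich gradients for which a finite model always removes the bias: they are the scalar, moment and logarithmic costs. The lower bounds do not assume that the model is differentiable.

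## 1 Introduction

There are three standard ways to minimize an expected cost $\mathbb E_Q[c(w,z)]$ over $w\in\mathbb R^d$, given $n$ samples from $Q$. Sample average approximation (SAA) minimizes the empirical cost. Estimate-then-optimize (ETO) fits a family $\{P_\theta\}$ by maximum likelihood and optimizes under the fitted distribution. Integrated estimation-optimization (IEO) chooses the member of the family whose optimal decision has the lowest empirical cost.

Lan et al. (2025) compare these methods when $Q$ is at distance $\delta=n^{-\alpha}$ from a member $P_0$ of the family. They find that ETO has the smallest variance and the largest bias. When $\alpha<1/2$ the bias dominates, and ETO generally has regret of order $\delta^2$, against $1/n$ for SAA. They also observe that misspecification along a score direction causes no first-order bias.

This observation suggests a remedy: keep maximum likelihood, and choose a model whose scores cover the directions that matter for the decision. If a few well-chosen parameters always sufficed, the advantage of IEO would only reflect poor modeling. To decide whether this is so, one needs lower bounds that hold over all models at once.

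We prove such bounds, together with upper bounds. The modeler knows the cost, $P_0$ and $\delta$, and may choose any identifiable $k$-parameter family containing $P_0$. Let $\mathcal R_k(\delta)$ be the smallest worst-case regret that ETO can then achieve with unlimited data. The corresponding quantity for IEO is zero as soon as $k\ge d$. Table 1 gives the answer for ETO.

| Problem | $\mathcal R_k(\delta)$ | Parameters needed for regret $1/n$ at $\delta=n^{-\alpha}$ |
|---|---|---|
| Newsvendor, independent demands | $0$ for $k\ge d$ | at most $d$ |
| Newsvendor, correlated stockouts | $\asymp\delta^4/k^2$ | $\asymp\max\{1,n^{1/2-2\alpha}\}$ |
| Scalar, moment or logarithmic cost | $0$ for $k\ge k_0$ | at most $k_0$ |
| Nondegenerate smooth cost, $d\geq 2$ | $\delta^{2(d!\,k)^{1/d}+O(1)}$ | $\sim(2\alpha)^{-d}/d!$ as $\alpha\to0$ |

*Table 1: The bias of ETO under the best $k$-parameter model.*

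The upper bounds in the second and fourth rows come from ordinary exponential families. The lower bounds rest on a shadowing principle. If ETO has decision error at most $\eta$ near $P_0$, then its model must approximate a whole set of other distributions, continuously and to within $O(\eta)$ in total variation. This set is obtained by repeatedly tilting $P_0$ along the cost gradient at the current optimal decision. It is a curve when $d=1$, and it is typically infinite-dimensional when $d\ge2$. The Borsuk–Ulam theorem then converts its size into a bound on $k$.

### 1.1 Related Works

**Comparisons of data-driven methods.** Hu et al. (2022) compare ETO and integrated methods for linear costs. For nonlinear costs, Elmachtoub et al. (2023, 2025) treat correct specification and fixed misspecification, and Lan et al. (2025) treat local misspecification. Lam (2021) and Lam and Wang (2026) study when SAA can be improved. Cameron et al. (2022) show that correlation can hurt two-stage methods that predict expectations. Our ETO fits a full joint distribution, its model contains the nominal dependence exactly, and we optimize over the model.

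**Likelihoods that tolerate misspecification.** Maximum likelihood consistently estimates a mean under linear exponential families (Gouriéroux et al., 1984), and a quantile under tick-exponential families (Komunjer, 2005), even if these families are wrong. Gouriéroux et al. (2019) restore consistency by adding parameters, and Battey and Reid (2024) study misspecified nuisance components. For a scalar target, van der Laan and Gruber (2016) construct a curve whose score is everywhere the efficient influence function. We use their curve for scalar decisions. It is classical that related constructions meet integrability conditions for vector targets (Cox and Reid, 1987). These works concern exact properties. Our question is the best achievable error for a given number of parameters.

**Tools.** Our use of the Borsuk–Ulam theorem follows DeVore et al. (1989). Approximating Lie brackets by commutators of flows is standard; see Nagel et al. (1985). The upper bounds use exponential family sieves, as in Barron and Sheu (1991).

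## 2 Settings and Methodologies

### 2.1 The Decision Problem

Decisions lie in an open convex set $\Omega\subset\mathbb R^d$, and $c(w,z)$ is convex in $w$. Every distribution $P$ has a positive density $p$ with respect to a fixed $\sigma$-finite measure $\mu$. Let $v_P(w)=\mathbb E_P[c(w,z)]$, after subtracting the cost of a fixed decision if integrability requires it. Write $w(P)$ for the minimizer of $v_P$. The regret under $Q$ is
$$R_Q(w)=v_Q(w)-v_Q(w(Q)).$$
Fix a nominal distribution $P_0$ for which $w_0=w(P_0)$ exists. The data distribution belongs to
$$\mathcal N_\delta=\{Q:\ |\log(q/p_0)|\le\delta\}.$$
Up to constant factors in $\delta$, these are the exponential tilts $q\propto e^{\delta u}p_0$ of Lan et al. (2025), taken over all directions with $|u|\le1$.

**Notations.** We write $\psi(w)=\nabla_wc(w,\cdot)$, a vector of functions of $z$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ refer to $\mu$. The Hellinger distance is $\|\sqrt p-\sqrt q\|_2$, and its square is at most $\mathrm{KL}(Q\|P)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $c$ and $P_0$, unless stated otherwise.

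### 2.2 Models and Their Minimax Bias

**Definition 1** (Model). A *$k$-parameter model* is a family $\{P_\theta:\theta\in\Theta\}$, with $\Theta$ any subset of $\mathbb R^k$, such that:

1. it contains $P_0$;
2. the map $\theta\mapsto\log(p_\theta/p_0)$ is continuous into $L^1(P_0)$;
3. for each $Q\in\mathcal N_\delta$, all minimizing sequences of $\theta\mapsto\mathrm{KL}(Q\|P_\theta)$ converge to one point $\theta^{\mathrm{KL}}(Q)\in\Theta$.

The first condition makes the misspecification local. The third is the usual identifiability condition for the consistency of maximum likelihood, and appears in Assumption 3 of Lan et al. (2025).

**Definition 2** (Minimax Bias Regret). For $k\geq1$, let
$$\mathcal R_k(\delta)=\inf_{k\text{-parameter models}}\ \sup_{Q\in\mathcal N_\delta}R_Q\big(w(P_{\theta^{\mathrm{KL}}(Q)})\big).$$

The model may depend on $c$, $P_0$ and $\delta$. The quantity $\mathcal R_k(\delta)$ is nonincreasing in $k$.

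### 2.3 Two Classes of Costs

**Assumption 1** (Newsvendor). Here $\Omega=\mathbb R^d$, $\mu$ is Lebesgue measure on $\mathbb R^d$, and
$$c(w,z)=\sum_{j=1}^d c_j^+(w_j-z_j)^++c_j^-(z_j-w_j)^+,\qquad c_j^\pm>0.$$
The density $p_0$ is positive and continuously differentiable, and $p_0+|\nabla p_0|\le\prod_j\bar g(z_j)$ for some bounded integrable function $\bar g$.

Every nondegenerate Gaussian $P_0$ qualifies. The decision $w_j(P)$ is the $\tau_j$-quantile of $z_j$, where $\tau_j=c_j^-/(c_j^++c_j^-)$, and $\psi_j(w)$ is a positive multiple of $\mathbf 1\{z_j\le w_j\}-\tau_j$.

**Assumption 2** (Smooth Cost). The map $w\mapsto c(w,\cdot)$ is real analytic from $\Omega$ into $L^\infty(\mu)$. For every $w$ and every $x\ne0$, neither $x^\top\psi(w)$ nor $x^\top\nabla_w^2c(w,\cdot)x$ vanishes almost everywhere.

Under Assumption 2 we use the positive definite matrices
$$V(P)=\mathbb E_P[\nabla_w^2c(w(P),z)],\qquad\Lambda(P)=\mathbb E_P[\psi(w(P))\psi(w(P))^\top],$$
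and we put $B(P)=V(P)\Lambda(P)^{-1}$. The matrix $B(P)$ is diagonalizable with positive eigenvalues.

Under either assumption, IEO has no bias with a suitable $d$-parameter family. It is enough that the decisions $w(P_\theta)$ fill a neighborhood of $w_0$. Translates of $P_0$ achieve this under Assumption 1, and exponential tilts by $\psi(w_0)$ achieve it under Assumption 2.

## 3 Main Results

All proofs are in the appendices.

### 3.1 The Newsvendor Problem

**Theorem 1** (Minimax Rate for the Newsvendor). *Suppose Assumption 1 holds.*

1. *If the demands are independent under $P_0$, then $\mathcal R_d(\delta)=0$.*
2. *Suppose the stockout events $\{z_i>w_{0,i}\}$ and $\{z_j>w_{0,j}\}$ are correlated under $P_0$ for some $i\ne j$. Then there is $\delta_0>0$ such that, uniformly over $\delta\le\delta_0$ and $k\ge2d$,*
$$\mathcal R_k(\delta)\asymp\frac{\delta^4}{k^2}.$$
*The lower bound holds for all $k\ge1$.*

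For Gaussian demand, the second case applies whenever the covariance matrix is not diagonal. The cost is separable, so the optimal decision ignores dependence between products. A likelihood that accommodates this dependence nevertheless biases the decision. Good model design improves the regret from order $\delta^2$ to order $\delta^4$, and further parameters reduce it only by the factor $k^{-2}$.

Mixtures and neural networks need not be identifiable. The next result covers them, with a weaker exponent.

**Proposition 1** (Arbitrary Families). *In case 2 of Theorem 1 there are $\delta_0,\epsilon_0>0$ such that the following holds for all $\delta\le\delta_0$ and $k\ge1$. Let $\mathcal P$ be any set of distributions containing $P_0$. Suppose that for each $Q\in\mathcal N_\delta$, some minimizer $P\in\mathcal P$ of $\mathrm{KL}(Q\|P)$ satisfies $R_Q(w(P))\le\epsilon_0\delta^4/k^4$. Then $\mathcal P$ contains at least $e^{k/8}$ distributions at pairwise Hellinger distance $\gtrsim\delta^{3/2}/k$.*

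### 3.2 Smooth Costs

For smooth costs, additional parameters improve the exponent of $\delta$. Let
$$N_m=\binom{m+d}{d}-1$$
be the number of partial derivatives of orders $1$ through $m$.

**Theorem 2** (Minimax Exponents for Smooth Costs). *Suppose Assumption 2 holds with $d\ge2$. Suppose the functions $\partial_w^\beta c(w_0,\cdot)$, $|\beta|\ge1$, are linearly independent, and $V(P_0)$ is not a multiple of $\Lambda(P_0)$. Then for each $m\ge1$ and all small $\delta$,*
$$\delta^{2m+4}\lesssim\mathcal R_{N_m}(\delta)\lesssim\delta^{2m+2}.$$
*If $B(P_0)$ has $d$ distinct eigenvalues, then moreover*
$$\mathcal R_k(\delta)\asymp\delta^{2m+2}\qquad\text{whenever }N_m\le k<N_{m+1}-dm.$$
*The constants and the range of $\delta$ may depend on $m$.*

The first display gives the exponent $2(d!\,k)^{1/d}+O(1)$ in Table 1. For $d\ge3$, the second gives the exact order for a set of $k$ of density one. The upper bound uses the exponential family whose statistics are the Taylor coefficients of the cost. For large $m$, no other model reaches its exponent with a fixed fraction fewer parameters.

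### 3.3 Costs for Which the Bias Can Be Removed

**Assumption 3** (Rich Gradients). For every $w$, no nonzero polynomial in $d$ variables vanishes almost everywhere at $\psi(w)$.

This holds, for example, if the law of $\psi(w)$ has an absolutely continuous component.

Let $\mathcal D$ be the set of $P$ for which $w(P)$ exists, with the topology of uniform convergence of log-densities. A property is *generic* if it holds on a countable intersection of dense open subsets of $\mathcal D$. Such an intersection is dense, because $\mathcal D$ is locally complete.

**Theorem 3** (Classification). *Suppose Assumptions 2 and 3 hold. Consider three types of cost.*

- ***Scalar:*** *$d=1$.*
- ***Moment:*** *the functions $c(w,\cdot)$, $w\in\Omega$, span a finite-dimensional space.*
- ***Logarithmic:*** *$c(w,z)=-\lambda^{-1}\log\{f_0(z)+\sum_{j=1}^da_j(w)f_j(z)\}$ for some $\lambda>0$.*

*If $c$ has one of these types, there is $k_0$ such that every $P_0\in\mathcal D$ has $\mathcal R_{k_0}(\delta)=0$ for all small $\delta$.*

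*Otherwise, for generic $P_0$ and every $k$, there are $m$ and $\epsilon>0$ such that $\mathcal R_k(\delta)\ge\epsilon\delta^{2m}$ for all small $\delta$.*

The positive cases use known mechanisms: the curve of van der Laan and Gruber (2016), moment matching, and the unit expected wealth ratio of a log-optimal portfolio (Bell and Cover, 1980). The content of the theorem is that there is no fourth case. For any other cost, the bias cannot even be made arbitrarily small with a bounded number of parameters.

**Example 1** (Portfolio Choice). Let the excess returns $z$ range over the closed unit ball with Lebesgue measure, let $\Omega$ be the open unit ball, and let $d\ge2$. An investor with relative risk aversion $r>0$ has cost $(1+w^\top z)^{1-r}/(r-1)$, or $-\log(1+w^\top z)$ when $r=1$.

The gradient $\psi=-z(1+w^\top z)^{-r}$ is a local diffeomorphism at $z=0$, so Assumption 3 holds. The lowest Taylor term of $\partial_w^\beta c$ at $z=0$ is a nonzero multiple of $z^\beta$. These derivatives are therefore linearly independent, and $c$ is not a moment cost.

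For a logarithmic cost, the entries of $\nabla^2c-\lambda\psi\psi^\top$ lie in the span of the components of $\psi$. Here
$$\nabla^2c-\lambda\psi\psi^\top=zz^\top\{r(1+w^\top z)^{-r-1}-\lambda(1+w^\top z)^{-2r}\}.$$
This is $O(|z|^2)$, so it lies in that span only if it vanishes, which forces $r=1$. Thus only the logarithmic investor can always remove the bias of ETO by choosing a model.

### 3.4 Severe Misspecification

Let $k_n(\alpha)$ be the least $k\ge1$ with $\mathcal R_k(n^{-\alpha})\le1/n$. The threshold $1/n$ is the regret of SAA. If the ETO decision has sampling error $O_p(n^{-1/2})$, as in Assumption 2 of Lan et al. (2025), then its regret is $O_p(1/n)$ exactly when the regret due to bias is $O(1/n)$.

**Corollary 1** (Parameters Needed to Match SAA). *In case 2 of Theorem 1, for all large $n$,*
$$k_n(\alpha)\asymp\max\{1,n^{1/2-2\alpha}\}.$$
*In the setting of Theorem 2, if $M=\lfloor1/(2\alpha)\rfloor\ge4$, then $N_{M-3}<k_n(\alpha)\le N_M$ for all large $n$. Both bounds are asymptotic to $(2\alpha)^{-d}/d!$ as $\alpha\to0$.*

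For the correlated newsvendor, the severe regime thus splits at $\alpha=1/4$. For $\alpha\ge1/4$, a model of bounded dimension brings the bias down to the noise level. For $\alpha<1/4$, the dimension must grow polynomially in $n$.

The threshold persists without identifiability. By Proposition 1, a family with Hellinger covering numbers at most $(n/\epsilon)^{s}$ at radius $\epsilon$ needs $s\gtrsim n^{1/4-\alpha}/\log n$.

## 4 Conclusions and Discussions

For decisions with two or more components, the bias of ETO under local misspecification typically survives the best choice of model. We found its exact order for the correlated newsvendor, its exponent for smooth costs, and the complete list of exceptions among analytic costs with rich gradients. These results separate ETO from IEO by model size.

Some questions remain open. Theorem 2 leaves a bounded gap in the exponent for some $k$, and we do not know whether the power $k^{-4}$ in Proposition 1 is optimal. Our results concern bias, and do not analyze the sampling error of models whose dimension grows with $n$.

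## References

- A. R. Barron and C.-H. Sheu. Approximation of density functions by sequences of exponential families. *Annals of Statistics*, 19, 1991.
- H. S. Battey and N. Reid. On the role of parameterization in models with a misspecified nuisance component. *PNAS*, 121, 2024.
- R. M. Bell and T. M. Cover. Competitive optimality of logarithmic investment. *Mathematics of Operations Research*, 5, 1980.
- C. Cameron, J. Hartford, T. Lundy, and K. Leyton-Brown. The perils of learning before optimizing. *AAAI*, 2022.
- D. R. Cox and N. Reid. Parameter orthogonality and approximate conditional inference. *JRSS B*, 49, 1987.
- R. A. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Mathematica*, 63, 1989.
- I. Ekeland and R. Temam. *Convex Analysis and Variational Problems*. North-Holland, 1976.
- A. N. Elmachtoub, H. Lam, H. Zhang, and Y. Zhao. Estimate-then-optimize versus integrated-estimation-optimization versus sample average approximation: A stochastic dominance perspective. arXiv:2304.06833, 2023.
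- A. N. Elmachtoub, H. Lam, H. Lan, and H. Zhang. Dissecting the impact of model misspecification in data-driven optimization. *AISTATS*, 2025.
- C. Gouriéroux, A. Monfort, and A. Trognon. Pseudo maximum likelihood methods: Theory. *Econometrica*, 52, 1984.
- C. Gouriéroux, A. Monfort, and J.-M. Zakoïan. Consistent pseudo-maximum likelihood estimators and groups of transformations. *Econometrica*, 87, 2019.
- Y. Hu, N. Kallus, and X. Mao. Fast rates for contextual linear optimization. *Management Science*, 68, 2022.
- I. Komunjer. Quasi-maximum likelihood estimation for conditional quantiles. *Journal of Econometrics*, 128, 2005.
- H. Lam. On the impossibility of statistically improving empirical optimization: A second-order stochastic dominance perspective. arXiv:2105.13419, 2021.
- H. Lam and T. Wang. Achieving first-order statistical improvements in data-driven optimization: From no-free-lunch to amplified decision perturbation. arXiv:2608.04312, 2026.
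- H. Lan, L. Liao, A. Elmachtoub, C. Kroer, H. Lam, and H. Zhang. The bias-variance tradeoff in data-driven optimization: A local misspecification perspective. *NeurIPS*, 2025. arXiv:2510.18215.
- A. Nagel, E. M. Stein, and S. Wainger. Balls and metrics defined by vector fields I: Basic properties. *Acta Mathematica*, 155, 1985.
- M. van der Laan and S. Gruber. One-step targeted minimum loss-based estimation based on universal least favorable one-dimensional submodels. *International Journal of Biostatistics*, 12, 2016.

## A Technical Details

Throughout, Assumption 1 or 2 holds, and $\delta\le1$ is small in terms of $c$ and $P_0$.

### A.1 Preliminaries

**Lemma 1** (Stability). *There is $r_0>0$ such that, if $Q\in\mathcal N_\delta$ and $\|p-p_0\|_1\le r_0$, then $w(P)$ exists and*
$$|w(P)-w(Q)|\lesssim|\mathbb E_Q\psi(w(P))|\lesssim\|p-q\|_1,\qquad R_Q(w(P))\asymp|w(P)-w(Q)|^2.$$
*Also, any $P$ with $\mathrm{KL}(Q\|P)\le\mathrm{KL}(Q\|P_0)$ satisfies $\|p-q\|_1+\|p-p_0\|_1\lesssim\delta$.*

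*Proof.* Fix a closed ball in $\Omega$ centered at $w_0$. On this ball $\psi$ is bounded, so $|\nabla v_P-\nabla v_Q|\lesssim\|p-q\|_1$. The Hessian of $v_Q$ lies between $e^{-\delta}$ and $e^\delta$ times that of $v_{P_0}$, which is continuous and positive definite. For the newsvendor this Hessian exists almost everywhere and is diagonal, with entries proportional to the marginal densities. Hence $\nabla v_Q$ is uniformly Lipschitz and strongly monotone on the ball.

For small $r_0$, the gradient $\nabla v_P$ points outward on the boundary. The strictly convex function $v_P$ therefore has its minimizer inside the ball, and the displayed bounds follow. The last claim follows from Pinsker's inequality and $\mathrm{KL}(Q\|P_0)\le\chi^2(Q\|P_0)\le(e^\delta-1)^2$. ∎

In particular, Lemma 1 applies to every fitted distribution and every member of $\mathcal N_\delta$.

**Exponential families.** Given finitely many bounded functions, let $f$ be a basis of their span modulo constants, and put $p_\theta\propto p_0e^{\theta^\top f}$. Then $\mathrm{KL}(Q\|P_\theta)$ is strictly convex in $\theta$. It is coercive, because $\operatorname{ess\,sup}x^\top f>\mathbb E_Q[x^\top f]$ for $x\ne0$. So the family satisfies Definition 1. By the first-order condition, the fitted distribution and $Q$ give the same mean to each of the given functions.

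### A.2 The Shadowing Principle

**Definition 3** (Tilting Path). Let $\gamma\ge0$. A *$\gamma$-tilting path* is a curve of distributions $(Q_t)_{0\le t\le T}$ with
$$\log q_t=\log p_0+\int_0^th_s\,ds,$$
where $h$ is piecewise continuous into $L^\infty$. We require a piecewise constant $\nu$ with $\int_0^T\nu\le\delta/2$ such that $\|h_t\|_\infty\le\nu(t)$ and
$$|\mathbb E_Ph_t|\le\nu(t)\big\{|w(P)-w(Q_t)|+\gamma+\mathrm{KL}(Q\|P)\big\}\tag{1}$$
for all $Q\in\mathcal N_\delta$ and all $P$ with $\|p-p_0\|_1\le r_0$.

Such a path stays in $\mathcal N_{\delta/2}$. We take $h$ and $\nu$ to be right-continuous. Condition (1) says that $h_t$ behaves like a linear combination of the components of $\psi(w(Q_t))$.

**Lemma 2** (Shadowing). *Fix a $k$-parameter model, and let*
$$\eta=\sup_{Q\in\mathcal N_\delta}|w(P_{\theta^{\mathrm{KL}}(Q)})-w(Q)|.$$
*There is a map $\vartheta:\mathcal N_{\delta/2}\to\Theta$, continuous for the metric $\|\log(q/q')\|_\infty$, such that the endpoint $Q$ of every $\gamma$-tilting path satisfies*
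$$\|q-p_{\vartheta(Q)}\|_1\lesssim\eta+\gamma.$$
*The constant does not depend on the model, $k$, $\delta$ or $\gamma$.*

*Proof.* Put $\rho=\delta/8$. For $Q\in\mathcal N_{\delta/2}$ and $\|u\|_\infty\le\rho$, define
$$L_Q(u,\theta)=\mathbb E_Q\Big[(1+u)\log\frac q{p_\theta}\Big],$$
$$J_Q(\theta)=\max_uL_Q(u,\theta)=\mathrm{KL}(Q\|P_\theta)+\rho\,\mathbb E_Q\Big|\log\frac q{p_\theta}\Big|.$$
Since $\|q-p\|_1=2\mathbb E_Q(1-p/q)^+\le2\mathbb E_Q|\log(q/p)|$, we have
$$\|q-p_\theta\|_1\le2J_Q(\theta)/\rho.\tag{2}$$
Let $Q^u$ have density proportional to $(1+u)q$. It belongs to $\mathcal N_\delta$, because $\log\frac{1+\rho}{1-\rho}\le4\rho$. As a function of $\theta$, $L_Q(u,\theta)$ is a positive multiple of $\mathrm{KL}(Q^u\|P_\theta)$ plus a constant. Its minimizing sequences therefore converge to $\theta^{\mathrm{KL}}(Q^u)$.

*Step 1: a saddle point.* We follow the classical argument based on a unique minimizer (Ekeland and Temam, 1976, Chapter VI). The function $\underline L(u)=\min_\theta L_Q(u,\theta)$ is finite and weak-$*$ upper semicontinuous. It has a maximizer $u^*$ on the weak-$*$ compact ball $\|u\|_\infty\le\rho$. Set $\vartheta(Q)=\theta^{\mathrm{KL}}(Q^{u^*})$.

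Fix $u$. For $0<s<1$, let $\theta_s$ minimize $L_Q((1-s)u^*+su,\cdot)$. Then
$$\underline L(u^*)\ge(1-s)L_Q(u^*,\theta_s)+sL_Q(u,\theta_s).$$
Since $L_Q(u,\theta_s)\ge\underline L(u)$, this gives $L_Q(u^*,\theta_s)\to\underline L(u^*)$ as $s\to0$, and so $\theta_s\to\vartheta(Q)$. Since $L_Q(u^*,\theta_s)\ge\underline L(u^*)$, it also gives $L_Q(u,\theta_s)\le\underline L(u^*)$. Passing to the limit by continuity in $\theta$, we obtain
$$L_Q(u,\vartheta(Q))\le L_Q(u^*,\vartheta(Q))\le L_Q(u^*,\theta)\qquad\text{for all }u,\theta.$$
Call the middle value $H(Q)$. Then $H(Q)=J_Q(\vartheta(Q))=\min J_Q$. Because $J_Q\ge L_Q(u^*,\cdot)$, every minimizing sequence of $J_Q$ converges to $\vartheta(Q)$.

*Step 2: continuity.* We have the identity
$$L_{Q'}(u,\theta)-L_Q(u,\theta)=\mathbb E_{Q'}\Big[(1+u)\log\frac{q'}q\Big]+\int(1+u)(q'-q)\log\frac q{p_\theta}\,d\mu.\tag{3}$$
If $\|\log(q'/q)\|_\infty\le\epsilon\le1$, the two terms are bounded in absolute value by $2\epsilon$ and $4\epsilon J_Q(\theta)/\rho$. Hence
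$$|J_{Q'}-J_Q|\le2\epsilon+4\epsilon J_Q/\rho.$$
It follows that $H$ is continuous, and that $J_Q(\vartheta(Q'))\to H(Q)$ as $Q'\to Q$. By Step 1, $\vartheta$ is continuous.

*Step 3: growth along a path.* Take $Q=Q_t$ and $Q'=Q_{t+\epsilon}$, with $\epsilon>0$ small. Let $(u',\theta')$ be the saddle point at $Q'$, and let $\theta=\vartheta(Q)$. Then
$$H(Q')-H(Q)\le L_{Q'}(u',\theta)-L_Q(u',\theta).$$
With $\tilde Q=(Q')^{u'}$, identity (3) gives
$$H(Q')-H(Q)\le2\int_t^{t+\epsilon}|\mathbb E_{\tilde Q}h_s|\,ds+4\epsilon\nu(t)H(Q)/\rho.$$
Now $\theta'=\theta^{\mathrm{KL}}(\tilde Q)$, so $|w(\tilde Q)-w(P_{\theta'})|\le\eta$. By Lemma 1 and (2), for $s\in[t,t+\epsilon]$,
$$|w(\tilde Q)-w(Q_s)|\lesssim\eta+\|p_{\theta'}-q_s\|_1\lesssim\eta+H(Q')/\rho+\epsilon\nu(t).$$
Apply (1) with both of its distributions $P$ and $Q$ equal to $\tilde Q$, divide by $\epsilon$, and let $\epsilon\to0$. The upper right derivative satisfies
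$$D^+H(Q_t)\lesssim\nu(t)\{\eta+\gamma+H(Q_t)/\rho\}.$$
The model contains $P_0$, so $H(Q_0)=0$. Since $\int\nu\le4\rho$, Gronwall's inequality gives $H(Q_T)\lesssim\rho(\eta+\gamma)$. Inequality (2) completes the proof. ∎

The Borsuk–Ulam theorem states that a continuous map from the $k$-sphere to $\mathbb R^k$ takes equal values at some antipodal pair.

**Lemma 3** (Antipodal Bound). *Let $\mathbb S$ be a sphere about the origin for some norm on $\mathbb R^{k+1}$. Suppose $x\mapsto Q_x$ is continuous on $\mathbb S$ for the metric of Lemma 2, each $Q_x$ is the endpoint of a $\gamma$-tilting path, and $\|q_x-q_{-x}\|_1\ge\sigma$ for all $x$. Then $\sigma\lesssim\mathcal R_k(\delta)^{1/2}+\gamma$.*

*Proof.* For any $k$-parameter model, some $x$ has $\vartheta(Q_x)=\vartheta(Q_{-x})$. Lemma 2 then gives $\sigma\lesssim\eta+\gamma$. By Lemma 1, $\eta^2$ is comparable to the worst-case regret of the model. ∎

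**Lemma 4** (Shadowing without Identifiability). *Let $\mathcal P$ contain $P_0$. Suppose that for each $Q\in\mathcal N_\delta$, some minimizer $P\in\mathcal P$ of $\mathrm{KL}(Q\|P)$ has $|w(P)-w(Q)|\le\eta$. Then the endpoint $Q$ of every $\gamma$-tilting path satisfies $\min_{P\in\mathcal P}\mathrm{KL}(Q\|P)\le\delta(\eta+\gamma)$.*

*Proof.* Let $K(t)=\min_{P\in\mathcal P}\mathrm{KL}(Q_t\|P)\le\delta$. Let $P$ be the given minimizer at time $t$, and put $\ell=\log(q_t/p)$. We have $\mathbb E_{Q_t}|\ell|\le K(t)+2$, so (3) with $u=0$ shows that $K$ is Lipschitz. Normalization gives $\mathbb E_{Q_t}h_t=0$, so (3) also yields
$$D^+K(t)\le\mathbb E_{Q_t}[h_t\ell]=\mathbb E_{Q_t}[h_t(\ell-1+e^{-\ell})]-\mathbb E_Ph_t.$$
The function $\ell-1+e^{-\ell}$ is nonnegative and has $Q_t$-mean $K(t)$. Using (1) with $Q=Q_t$, we get $D^+K\le\nu(2K+\eta+\gamma)$. Since $K(0)=0$, Gronwall's inequality gives $K(T)\le(e^\delta-1)(\eta+\gamma)/2\le\delta(\eta+\gamma)$. ∎

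### A.3 Tilting Paths for the Newsvendor

Assume case 2 of Theorem 1, and label the correlated products $1$ and $2$. The idea is that tilting the second demand moves the first quantile. We can therefore sweep the first quantile across an interval while writing an arbitrary pattern into the log-density as a function of $z_1$.

**Lemma 5.** *Let $k\ge1$, $0<\gamma\le\delta$, and $\mathbb S=\{x\in\mathbb R^{k+1}:|x|_1=k+1\}$. There are endpoints $Q_x$ of $\gamma$-tilting paths, continuous in $x\in\mathbb S$, and a set $S$ with $P_0(S)\lesssim\delta$, such that*
$$\frac{\delta^2}{k^2}|x-x'|_1\lesssim\int_S|q_x-q_{x'}|\,d\mu+k\gamma.$$
*The constants and the admissible range of $\delta$ do not depend on $k$ or $\gamma$.*

*Proof.* Let $T=\epsilon_1\delta$, where $\epsilon_1\le1$ is a small constant. Split $[0,T]$ into $k+1$ intervals of length $\Delta$. Let $a_x(t)$ equal $-x_l$ on the first half of the $l$-th interval and $x_l$ on its second half. Then $\int_0^T|a_x|=T$.

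*Step 1: the path.* Fix a smooth nondecreasing function $\varsigma$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Define
$$\chi_j(y)=\varsigma\big((y-z_j)/\gamma\big)-\tau_j\in L^\infty.$$
For $\|f\|_\infty<\delta/4$, let $Q_f\in\mathcal N_{\delta/2}$ have density proportional to $p_0e^f$. Put $X_t=\chi_1(w_{0,1}+t)$ and $Z_f=\chi_2(w_2(Q_f))$. Consider the following equation in $L^\infty$, started from $f=0$:
$$\dot f=a_x(t)X_t+b(t,f)Z_f,\qquad b(t,f)=-\frac{\mathbb E_{Q_f}\dot X_t+a_x(t)\operatorname{var}_{Q_f}(X_t)}{\operatorname{cov}_{Q_f}(X_t,Z_f)}.$$
The denominator is within $O(\delta)$ of the covariance of the two stockout indicators under $P_0$, so it is bounded away from zero. The term $\mathbb E_{Q_f}\dot X_t$ is an average of the first marginal density of $Q_f$, so it is bounded uniformly in $\gamma$. Thus
$$|b|+\|\dot f\|_\infty\lesssim1+|a_x|,$$
and $f$ cannot leave its domain if $\epsilon_1$ is small. For fixed $k$ and $\gamma$, the right side of the equation is Lipschitz in $(f,x)$ by Lemma 1. The solution therefore exists on $[0,T]$ and depends continuously on $x$. Write $Q_t=Q_{f(t)}$.

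By the choice of $b$,
$$\frac d{dt}\mathbb E_{Q_t}X_t=\mathbb E_{Q_t}\dot X_t+\operatorname{cov}_{Q_t}(X_t,\dot f)=0.$$
Hence $\mathbb E_{Q_t}X_t=\mathbb E_{P_0}X_0=O(\gamma)$. The marginal densities are bounded above and below near $w_0$, so $w_1(Q_t)=w_{0,1}+t+O(\gamma)$.

*Step 2: it is a tilting path.* Here $h_t=\dot f-\mathbb E_{Q_t}\dot f$. Both $X_t$ and $Z_{f(t)}$ have the form $\chi_j(y)$ with $y=w_j(Q_t)+O(\gamma)$. Given $P$, let $I$ be the smallest interval containing $w_j(P)$ and $[y-\gamma,y+\gamma]$. Since $p\le2q+2(\sqrt p-\sqrt q)^2$, every $Q\in\mathcal N_\delta$ satisfies
$$\begin{aligned}|\mathbb E_P\chi_j(y)|&\le P(z_j\in I)\le2Q(z_j\in I)+2\,\mathrm{KL}(Q\|P)\\&\lesssim|w(P)-w(Q_t)|+\gamma+\mathrm{KL}(Q\|P).\end{aligned}$$
Taking $P=Q=Q_t$ gives $|\mathbb E_{Q_t}\chi_j(y)|\lesssim\gamma$. So the bounds on $h_t$ in Definition 3 hold with $\nu$ a constant multiple of $1+|a_x|$. For small $\epsilon_1$ we have $\int\nu\le\delta/2$.

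*Step 3: separation.* Let $Q_x$ be the endpoint. Up to a uniform error $2(k+1)\gamma$, the function $\log(q_x/p_0)$ is the sum of a function of $z_2$ and
$$\phi_x(z_1)=\int_0^Ta_x(t)\mathbf 1\{z_1\le w_{0,1}+t\}\,dt.$$
The function $\phi_x$ is linear in $x$ and vanishes outside $[w_{0,1},w_{0,1}+T]$. It consists of $k+1$ adjacent tents with base $\Delta$ and signed heights $x_l\Delta/2$.

Let $I_0=[w_{0,1}-T,w_{0,1}+T]$ and $S=\{z_1\in I_0\}$. Since $\phi_{x-x'}$ vanishes on half of $I_0$, every constant $\kappa$ satisfies
$$\int_{I_0}|\phi_{x-x'}-\kappa|\,dz_1\ge\int|\phi_{x-x'}|\,dz_1=|x-x'|_1\Delta^2/4.$$
We have $|q_x-q_{x'}|\ge e^{-\delta}p_0|\log(q_x/q_{x'})|$, and $p_0$ is bounded below on $w_0+[-1,1]^d$. Apply the last display with $z_2,\dots,z_d$ fixed, and integrate these coordinates over the cube. This proves the lemma. ∎

### A.4 Tilting Paths for Smooth Costs

Suppose Assumption 2 holds. Near any $P\in\mathcal D$, represent distributions by densities proportional to $pe^f$, with $f\in L^\infty$. By the implicit function theorem, $w$, $V$ and $\Lambda$ are smooth functions of $f$.

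Let $D_X$ denote differentiation with respect to $f$ in the direction $X$. For vector fields, put $[X,X']=D_XX'-D_{X'}X$. Differentiating $\mathbb E_P\psi(w(P))=0$ gives $D_Xw=-V^{-1}\mathbb E_P[\psi X]$. The vector fields
$$Y_i(P)=-\big(B(P)\,\psi(w(P))\big)_i,\qquad i=1,\dots,d,$$
therefore satisfy $D_{Y_i}w=e_i$. In particular, $P\mapsto w(P)$ is a submersion. These fields also have $P$-mean zero, so their flows $\Phi^i_t$ preserve the normalizing constant.

For a word $I=(i_1,\dots,i_m)$, let $Y_I=[Y_{i_1},[\dots,[Y_{i_{m-1}},Y_{i_m}]]]$. Let $n_m(P)$ be the dimension of the span of the $Y_I(P)$ over words of length at most $m$. Define the quadratic forms
$$\omega_{ij}(\xi)=\xi_j(B\xi)_i-\xi_i(B\xi)_j.$$
They all vanish at $\xi\ne0$ exactly when $\xi$ is an eigenvector of $B$.

**Lemma 6** (Leading Terms of Brackets). *For a word $I$ of length $m\ge2$, we have $D_{Y_I}w=0$ and $Y_I=\pi_I(\partial_w)c(w(P),\cdot)$. Here $\pi_I$ is a polynomial of degree at most $m$, with no constant term and with coefficients smooth in $P$. Its degree-$m$ part is*
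$$\xi_{i_1}\cdots\xi_{i_{m-2}}\,\omega_{i_{m-1}i_m}(\xi).$$

*Proof.* Each $D_{Y_i}w$ is constant, so all brackets annihilate $w$. If a field is represented by a polynomial $\pi$, then its derivative along $X$ is represented by $D_X\pi+(\xi^\top D_Xw)\pi$, where $D_X\pi$ differentiates the coefficients. The field $Y_i$ is represented by $-(B\xi)_i$, which gives the case $m=2$. If $I$ has length at least two, then $D_{Y_I}Y_i$ has degree one, while $D_{Y_i}$ multiplies the leading part of $\pi_I$ by $\xi_i$. The claim follows by induction. ∎

**Lemma 7.** *If $n_m(P_0)>k$, then $\mathcal R_k(\delta)\gtrsim\delta^{2m}$ for small $\delta$. The constant and the range of $\delta$ may depend on $m$.*

*Proof.* For a word $I$ of length $j$, define a composition of flows $\Psi_I(t)$, $t\in\mathbb R^j$, by $\Psi_{(i)}(t)=\Phi^i_t$ and
$$\Psi_{(i,I)}(t_0,t)=\Psi_I(t)^{-1}\circ\Phi^i_{-t_0}\circ\Psi_I(t)\circ\Phi^i_{t_0}.$$
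This map is the identity whenever one of its time arguments is zero. Integrating the mixed partial derivative therefore gives
$$\Psi_I(t)f=f+t_1\cdots t_j\,A_I(t,f)$$
with $A_I$ smooth.

We claim that $A_I(0,f)=Y_I(f)$. This is clear for words of length one. If it holds for $I$, then letting $t\to0$ in the recursion gives
$$t_0A_{(i,I)}\big((t_0,0),f\big)=\big((\Phi^i_{t_0})^*Y_I\big)(f)-Y_I(f).$$
The derivative of the right side at $t_0=0$ is $[Y_i,Y_I](f)$, which proves the claim.

For a small real $s$, take $t=(\operatorname{sgn}(s)|s|^{1/j},|s|^{1/j},\dots,|s|^{1/j})$. The resulting map is continuous in $(s,f)$, and it sends $f$ to $f+s\{Y_I(0)+o(1)\}$ as $(s,f)\to0$.

Choose words $I_0,\dots,I_k$ of length at most $m$ such that the $Y_{I_l}(P_0)$ are linearly independent. Compose the corresponding maps, starting from $P_0$. We obtain densities $q_x=p_0e^{F(x)}$, where $F$ is continuous and
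$$F(x)=\sum_{l=0}^kx_lY_{I_l}(P_0)+o(|x|)\quad\text{in }L^\infty.$$
Hence $\|q_x-q_{-x}\|_1\gtrsim|x|$ for small $x$.

Each $Q_x$ ends a path of duration $\lesssim|x|^{1/m}$ along which $h_t=\pm Y_i(Q_t)$, with the index and sign piecewise constant. These functions are uniformly bounded, and
$$|\mathbb E_Ph_t|\lesssim\big|\mathbb E_P[\psi(w(Q_t))-\psi(w(P))]\big|\lesssim|w(P)-w(Q_t)|.$$
So the path is a $0$-tilting path when $|x|=\epsilon\delta^m$ and $\epsilon$ is a small constant. Apply Lemma 3 to this sphere. ∎

## B Proofs

### Proof of Theorem 1

*Independent demands.* We use a product of tick-exponential families (Komunjer, 2005). Let $\varrho_j(y)=y(\tau_j-\mathbf 1\{y<0\})$. Let $A_j$ be the increasing bijection of $\mathbb R$ that carries the $j$-th marginal of $P_0$ to the law with density $\tau_j(1-\tau_j)e^{-\varrho_j}$. This law has $\tau_j$-quantile zero. Put
$$p_\theta(z)=p_0(z)\exp\sum_j\big\{\varrho_j(A_j(z_j))-\varrho_j(A_j(z_j)-\theta_j)\big\}.$$
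By independence, $p_\theta$ is a density, and under it $A_j(z_j)-\theta_j$ has the law just described. Hence $w_j(P_\theta)=A_j^{-1}(\theta_j)$.

The function $\mathrm{KL}(Q\|P_\theta)$ is convex in $\theta$. It is uniquely minimized when each $\theta_j$ is the $\tau_j$-quantile of $A_j(z_j)$ under $Q$, that is, when $\theta_j=A_j(w_j(Q))$. So Definition 1 holds, and ETO returns $w(Q)$.

*Lower bound.* Apply Lemma 5 with $x'=-x$, and then Lemma 3. This gives
$$\delta^2/k\lesssim\mathcal R_k(\delta)^{1/2}+k\gamma.$$
Let $\gamma\to0$.

*Upper bound.* By Lemma 1 there is a constant $C$ with $|w(Q)-w_0|<C\delta$ on $\mathcal N_\delta$. For each $j$, place $\lfloor k/d\rfloor\ge2$ equally spaced points $y_{jl}$ from $w_{0,j}-C\delta$ to $w_{0,j}+C\delta$. Their spacing is $\Delta\asymp\delta/k$. Use the exponential family generated by the indicators $\mathbf 1\{z_j\le y_{jl}\}$.

Let $P$ be the distribution fitted to $Q\in\mathcal N_\delta$. The $j$-th marginal distribution functions of $P$ and $Q$ agree at the grid points. Hence $w_j(P)$ and $w_j(Q)$ lie in a common grid interval $I$ of length $\Delta$.

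In the interior of $I$, the $j$-th marginal density of $P$ is a positive linear combination of the functions
$$\pi_D(y)=\int_Dp_0(y,z_{-j})\,dz_{-j},$$
where $D$ ranges over the grid cells of the other coordinates. Suppose $D$ has $r$ bounded sides, the others being half-lines. The envelope in Assumption 1 gives $|\pi_D'|\lesssim\Delta^r$. Positivity of $p_0$ on a fixed cube around $w_0$ gives $\pi_D\gtrsim\Delta^r$ on $I$.

Each $\pi_D$ therefore varies over $I$ by a factor $e^{O(\Delta)}$, and so do the marginal densities of $P$ and $P_0$. The marginal density of $Q$ varies by a factor $e^{O(\delta)}$. Since $P$ and $Q$ give the same mass to $\{z_j\in I\}$, the ratio of their marginal densities is $1+O(\delta)$ on $I$. Their distribution functions thus differ by $O(\delta\Delta)$ on $I$. Evaluating at $w_j(P)$ gives
$$|\mathbb E_Q\psi_j(w(P))|\lesssim\delta^2/k.$$
Lemma 1 completes the proof. ∎

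### Proof of Proposition 1

By greedy selection and Hoeffding's inequality, $\{-1,1\}^{k+1}$ contains at least $e^{k/8}$ vectors at pairwise Hamming distance at least $(k+1)/4$. They lie on the sphere of Lemma 5. For two such vectors and small enough $\gamma$, Lemma 5 and the Cauchy–Schwarz inequality give
$$\frac{\delta^2}k\lesssim\int_S|q_x-q_{x'}|\,d\mu\lesssim\sqrt\delta\,\|\sqrt{q_x}-\sqrt{q_{x'}}\|_2.$$
So the $Q_x$ are at pairwise Hellinger distance $\gtrsim\delta^{3/2}/k$.

By Lemma 1, the hypothesis of Lemma 4 holds with $\eta\asymp\sqrt{\epsilon_0}\,\delta^2/k^2$. If also $\gamma\le\eta$, each $Q_x$ is within Hellinger distance $\lesssim\epsilon_0^{1/4}\delta^{3/2}/k$ of a member of $\mathcal P$. For small $\epsilon_0$, these members have the stated separation. ∎

### Proof of Theorem 2

*Upper bound.* Use the exponential family generated by $\partial_w^\beta c(w_0,\cdot)$ for $1\le|\beta|\le m$. It has at most $N_m$ parameters. Let $P$ be fitted to $Q\in\mathcal N_\delta$. By Lemma 1, $\|p-q\|_1$ and $|w(P)-w_0|$ are $O(\delta)$.

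Expand $\psi(w(P))$ about $w_0$ to degree $m-1$. The Taylor polynomial has the same mean under $P$ and $Q$, and the remainder is $O(\delta^m)$ in $L^\infty$. Thus
$$|\mathbb E_Q\psi(w(P))|=\Big|\int(q-p)\,\psi(w(P))\,d\mu\Big|\lesssim\delta^{m+1}.$$
Lemma 1 gives $\mathcal R_{N_m}(\delta)\lesssim\delta^{2m+2}$.

*Lower bounds.* The derivatives of $c$ at $w_0$ are linearly independent. By Lemma 6, $n_m(P_0)$ is therefore at least $d$ plus the dimension of the span of the polynomials $\xi^\beta\omega_{ij}(\xi)$ with $|\beta|\le m-2$.

Since $B(P_0)$ is not a multiple of the identity, some $\omega_{ij}$ is nonzero. Its monomial multiples are linearly independent, so
$$n_{m+2}(P_0)\ge d+\binom{m+d}d>N_m.$$
Lemma 7 gives $\mathcal R_{N_m}(\delta)\gtrsim\delta^{2m+4}$.

Now suppose $B(P_0)$ has distinct eigenvalues $\lambda_i$. The $\omega_{ij}$ are the components of $B\xi\wedge\xi$, so their span may be computed in an eigenbasis. There they are $(\lambda_i-\lambda_j)\xi_i\xi_j$. Their multiples span every monomial of degree at least two, except the $d$ pure powers in each degree. Hence $n_{m+1}(P_0)\ge N_{m+1}-dm$. Lemma 7 gives $\mathcal R_k(\delta)\gtrsim\delta^{2m+2}$ for $k<N_{m+1}-dm$. ∎

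### Proof of Theorem 3

**The three types have no bias.**

*Scalar.* Let $P_\theta$ be the flow of $Y_1$ from $P_0$ for time $\theta-w_0$, with $\theta$ in a small compact interval around $w_0$. Then $w(P_\theta)=\theta$, and
$$\frac d{d\theta}\mathrm{KL}(Q\|P_\theta)=B(P_\theta)\,v_Q'(\theta).$$
Since $B>0$, the unique minimizer is $\theta=w(Q)$ when $\delta$ is small. So $k_0=1$ works.

*Moment.* Use the exponential family generated by the span of the costs. The fitted distribution $P$ satisfies $v_P=v_Q$.

*Logarithmic.* Put $F(w)=e^{-\lambda c(w,\cdot)}$. The differences $F(w)-F(w_0)$ lie in a space of dimension at most $d$. This space contains the $d$ independent derivatives $-\lambda F(w_0)\psi_j(w_0)$, so they span it. Hence $F(w)/F(w_0)-1$ has $P_0$-mean zero, and $p_\theta=p_0F(\theta)/F(w_0)$ is a density for every $\theta\in\Omega$.

Up to a constant, $\mathrm{KL}(Q\|P_\theta)=\lambda v_Q(\theta)$. Thus $\theta^{\mathrm{KL}}(Q)=w(Q)$. Taking $Q=P_\theta$ in the same identity shows that $w(P_\theta)=\theta$. So $k_0=d$ works.

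**There are no other types.**

The set $\mathcal D_k=\{P:\sup_mn_m(P)\le k\}$ is closed, since each $n_m$ is lower semicontinuous. By Lemma 7, the claimed lower bounds hold at every $P_0$ outside $\bigcup_k\mathcal D_k$. It therefore suffices to assume that $d\ge2$, that $c$ is not a moment cost, and that some $\mathcal D_k$ contains a nonempty open set $U$, and to prove that $c$ is logarithmic.

The set $W=w(U)$ is open. Let $E_m(w)$ be the span of the functions $\partial_w^\beta c(w,\cdot)$ with $1\le|\beta|\le m$, and let $E_0=\{0\}$. Call $w$ *regular* if each $\dim E_m$ is locally constant at $w$. For a single $m$ this holds on a dense open set, so regular points are dense by Baire's theorem.

*Step 1: for regular $w\in W$, the matrices $B(P)$ with $P\in U$ and $w(P)=w$ share a real eigenvector.*

Let $\mathcal I_m$ be the space of forms $\pi$ of degree $m$ with $\pi(\partial_w)c(w,\cdot)\in E_{m-1}(w)$. By constancy of rank, a linear relation among derivatives of order at most $m$ extends smoothly to a neighborhood of $w$. Differentiating the relation shows that $\xi_l\mathcal I_m\subset\mathcal I_{m+1}$ for each $l$. So $\mathcal I=\bigoplus_{m\geq1}\mathcal I_m$ is a homogeneous ideal.

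Suppose $\mathcal I$ has no nonzero complex zero. By the Nullstellensatz it contains all forms of large degree, so the spaces $E_m(w)$ stabilize. By analyticity, $c$ is then a moment cost. Hence $\mathcal I$ has a zero $\zeta\in\mathbb C^d\setminus\{0\}$.

Choose $l$ with $\zeta_l\ne0$. Suppose $\omega_{ij}(\zeta)\ne0$ at some $P\in U$ with $w(P)=w$. Then $\xi_l^{m-2}\omega_{ij}\notin\mathcal I_m$ for every $m\geq2$. By Lemma 6, there is a bracket in $E_m(w)\setminus E_{m-1}(w)$ for every such $m$, which contradicts $P\in\mathcal D_k$.

So $\zeta$ is an eigenvector of each of these matrices $B(P)$. They are real with real eigenvalues, so we may replace $\zeta$ by its real or imaginary part, whichever is nonzero.

*Step 2: for each $w\in W$ there are $\lambda>0$, a unit vector $\zeta$ and $h\in L^\infty$ such that*
$$\nabla^2c\equiv\lambda\psi\psi^\top+h\,\zeta\zeta^\top\pmod{E_1(w)},\tag{4}$$
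*entry by entry.*

First let $w$ be regular, and take $P\in U$ with $w(P)=w$. After a linear change of decision coordinates, we may assume $\Lambda(P)=I$ and $\zeta=e_1$. For bounded $u$ with $\mathbb E_P[u\psi]=0$, put
$$\Lambda'=\mathbb E_P[u\psi\psi^\top],\qquad V'=\mathbb E_P[u\nabla^2c].$$
By Assumption 3, the functions $\psi_i$ and $\psi_i\psi_j$, $i\le j$, are linearly independent. Hence $\Lambda'$ ranges over all symmetric matrices.

For small $t$, the distribution with density proportional to $(1+tu)p$ lies in $U$ and has decision $w$. By Step 1, $(V+tV')(I+t\Lambda')^{-1}e_1$ is a multiple of $e_1$. Partition matrices into blocks of sizes $1$ and $d-1$. At $t=0$ we get $V_{21}=0$, and then for all small $t$,
$$V'_{21}=(V_{22}+tV'_{22})(I+t\Lambda'_{22})^{-1}\Lambda'_{21}.$$
Put $g(u)=\Lambda'_{21}$ and $N(u)=V'_{22}-V_{22}\Lambda'_{22}$. The terms of orders zero and one in $t$ give
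$$V'_{21}=V_{22}\Lambda'_{21},\qquad N(u)g(u)=0.$$
Polarizing the second identity gives $N(u)g(u')=-N(u')g(u)$.

The map $g$ is onto, so $N(u)=0$ whenever $g(u)=0$. For such $u$, the block $\Lambda'_{22}$ is an arbitrary symmetric matrix, and $V_{22}\Lambda'_{22}=V'_{22}$ is symmetric. Thus $V_{22}$ commutes with all symmetric matrices, and $V_{22}=\lambda I$.

It follows that every $N(u)$ is symmetric. The trilinear form $g(u'')^\top N(u)g(u')$ is symmetric in $(u',u'')$ and antisymmetric in $(u,u')$, so it vanishes. Hence $N=0$.

We have shown that $(V'-\lambda\Lambda')x=0$ for all $x\perp\zeta$. The entries of $(\nabla^2c-\lambda\psi\psi^\top)x$ are thus orthogonal to every bounded $u$ that is orthogonal to $E_1(w)$. They therefore belong to $E_1(w)$. This is (4).

To pass to all of $W$, fix one distribution $P_1$. Let $\Pi_w$ be the projection in $L^2(P_1)$ onto the orthogonal complement of $E_1(w)$, which is smooth in $w$. Relation (4) says that
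$$\Pi_w(\nabla^2c)\,x=\lambda\,\Pi_w(\psi\psi^\top)\,x\qquad\text{for }x\perp\zeta.$$
The functions $\Pi_w(\psi_i\psi_j)$, $i\le j$, are linearly independent, so $\lambda$ is locally bounded. Taking subsequential limits of $(\lambda,\zeta)$ proves (4) at every $w\in W$. Taking means under any $P$ with $w(P)=w$ gives $x^\top Vx=\lambda x^\top\Lambda x$ for $x\perp\zeta$, so $\lambda>0$.

The number $\lambda$ is unique. Otherwise the entries of $\Pi_w(\psi\psi^\top)$ would lie in the span of two functions, whereas they span a space of dimension $d(d+1)/2\ge3$. The limiting argument now shows that $\lambda$ is continuous in $w$. We normalize $h$ by $\Pi_wh=h$, so that $h\zeta\zeta^\top=\Pi_w(\nabla^2c-\lambda\psi\psi^\top)$ is continuous too.

*Step 3: $h=0$ on $W$.*

Taking means in (4) shows that, whenever $w(P)\in W$,
$$B(P)=\lambda I+(\mathbb E_Ph)\,\zeta\zeta^\top\Lambda(P)^{-1}.\tag{5}$$
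In particular, $\zeta$ is always an eigenvector of $B(P)$.

Suppose $h\ne0$ at some $w$. We can choose $P\in U$ with $w(P)=w$ and $\mathbb E_Ph\ne0$. Indeed, if $\mathbb E_Ph=0$, multiply $p$ by $1+tu$, where $u$ is the residual of $h$ after projection onto $E_1(w)$ in $L^2(P)$.

By (5), the matrix $B(P)$ is not scalar, and $\zeta$ belongs to a simple eigenvalue. Take a smooth local section of the submersion $w(\cdot)$ through $P$. Along it, the line spanned by $\zeta$ is a continuous eigenline for a simple eigenvalue of a smooth matrix. Hence $\zeta$ can be chosen smooth near $w$. Then $\lambda=x^\top Vx/x^\top\Lambda x$, with $x\perp\zeta$, is smooth as well.

Choose a smooth nonvanishing $x(w)\perp\zeta(w)$, and put $Y=\sum_ix_iY_i$. Choose $i,j$ with $\omega_{ij}\ne0$ at $P$, and put $Z_2=[Y_i,Y_j]$. By (4), Lemma 6 and $\omega_{ij}(\zeta)=0$, near $P$ we have
$$D_Y\psi=\lambda(x^\top\psi)\psi+\text{terms linear in }\psi,$$
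$$Z_2=\lambda\,\omega_{ij}(\psi)+\text{terms linear in }\psi,$$
with smooth coefficients.

Define $Z_{r+1}=[Y,Z_r]$. Inductively $D_{Z_r}w=0$, so $D_{Z_r}Y$ is linear in $\psi$. Euler's identity for homogeneous polynomials then shows that $Z_r$ is a polynomial in $\psi$ with leading part
$$(r-1)!\,\lambda^{r-1}(x^\top\psi)^{r-2}\omega_{ij}(\psi).$$
By Assumption 3, the $Z_r(P)$ are linearly independent. By the Leibniz rule for brackets, they lie in the span of the $Y_I(P)$. This contradicts $P\in\mathcal D_k$.

*Step 4: the cost is logarithmic.*

On $W$ we now have
$$\partial_{ij}c=\lambda\psi_i\psi_j+\Gamma_{ij},\qquad\Gamma_{ij}=\sum_r\Gamma_{ij}^r\psi_r.$$
The coefficients $\lambda$ and $\Gamma_{ij}^r$ are unique and smooth, by linear independence. Differentiate in $w_l$ and substitute this relation again. The third derivative $\partial_{ijl}c$ becomes a cubic polynomial in $\psi$, with quadratic part
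$$(\partial_l\lambda)\psi_i\psi_j+\lambda(\Gamma_{il}\psi_j+\Gamma_{jl}\psi_i+\Gamma_{ij}\psi_l).$$
By Assumption 3 this part must be symmetric in $j$ and $l$. Hence $(\partial_l\lambda)\psi_i\psi_j=(\partial_j\lambda)\psi_i\psi_l$. Taking $j\ne l$ gives $\nabla\lambda=0$.

On a ball in $W$, the function $F=e^{-\lambda c}$ therefore satisfies $\partial_{ij}F=\sum_r\Gamma_{ij}^r\partial_rF$. By induction, all derivatives of $F$ at the center $w$ lie in the span of $\partial_1F(w),\dots,\partial_dF(w)$. By analyticity, $F(w')-F(w)$ lies in this span for every $w'\in\Omega$. So $c$ is logarithmic. ∎

### Proof of Corollary 1

The first claim is Theorem 1 with $\delta=n^{-\alpha}$. For the second, Theorem 2 gives
$$\mathcal R_{N_M}(n^{-\alpha})\lesssim n^{-2(M+1)\alpha},\qquad\mathcal R_{N_{M-3}}(n^{-\alpha})\gtrsim n^{-2(M-1)\alpha}.$$
Since $2(M-1)\alpha<1<2(M+1)\alpha$, the bounds on $k_n(\alpha)$ follow for large $n$. Finally, $N_m\sim m^d/d!$ as $m\to\infty$. ∎
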